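\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{bm,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\w}{\bm{\omega}}
\newcommand{\bv}{\bm{\beta}_v}
\newcommand{\tht}{\bm{\theta}}
\newcommand{\x}{\bm{x}}
\newcommand{\ac}{\bm{a}}

\begin{document}

\title{How Feedback Gain Must Grow with Coast Time in Attitude Stabilization with Uncertain Intermittent Torque}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Local attitude stabilization is studied for a rigid spacecraft whose thrusters act during burns of fixed length, separated by coasts of length up to $L$. The delivered thrust has a worst-case relative error of size $\delta\le 0.1$. We determine the order of the smallest incremental feedback gain, over all deterministic causal state-feedback controllers with a fixed normalized peak torque. If coasts are not announced and the state must decay by a factor of two per burn, this gain is bounded for a constant thrust error, of order $\log\log L$ for an error with a fixed number of bounded derivatives, and of order $\log L/\log(1/\delta)$ for an error that is only bounded. If the schedule is periodic and known and a fixed exponential rate is required, the three orders are $1$, $\log L$ and $L$. For unannounced coasts and small bounded errors, a non-integer gain $G$ with a sufficient peak allowance tolerates coasts of order exactly $\delta^{-\lceil G\rceil}$. For smooth errors, holding the gain fixed forces torque spikes that grow as a power of $L$. For constant errors we also give a smooth law that uses neither the inertia nor the coast lengths and converges exponentially from every initial state.
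\end{abstract}

\section{Introduction}

A gas thruster delivers predictable torque only after it has reached full thrust. Attitude commands are therefore confined to scheduled burns, and the spacecraft coasts in between. Srikant and Akella \cite{SA09,SA11} represented the schedule by a persistently exciting (PE) factor $g(t)$ on the input and obtained exponential convergence with a persistence filter. Their law contains the reciprocal of the filter state, which grows exponentially during a coast. Arjun Ram and Akella \cite{RA} replaced this reciprocal by an adapted gain $\hat k$. This lowered the torque spikes in simulation, and their analysis asserts asymptotic rather than exponential convergence. The present work asks how far any redesign can go: how must gain and peak torque grow with the coast length if convergence is to remain fast?

The answer depends on how the thrust error varies within a burn. We give matching lower and upper bounds for constant, smooth and merely bounded errors. The lower bounds hold for the nonlinear rigid body and allow controllers that are nonlinear, adaptive and time-varying, with unlimited memory.

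Earlier results on PE inputs are of two kinds. When $g$ is known and smooth, arbitrary decay rates are available for controllable linear systems, with no restriction placed on the gain \cite{SA09,SA15}. When $g$ is unknown, static linear feedback stabilizes the double integrator \cite{CCLS}, but Chitour and Sigalotti \cite{CS} showed that its rate is bounded at small excitation levels. Multiplicative actuator error has its own literature, from the uncertainty threshold principle \cite{AKG} to the control capacity of Ranade and Sahai \cite{RS}. In that discrete-time setting, one correction with relative error $\delta$ leaves a worst-case fraction $\delta$ of the state. Our first lower bound shows that a continuous-time controller of gain $G$, although it observes the error as it acts, obtains at most about $G$ such corrections per burn. Periodic controllers can have very large gain margins \cite{KPT}, and the alternation of estimation and control phases used below appears in Luo and Miller \cite{LM}. We show that, for smooth errors and limited gain and torque, such probing can give an attenuation that is doubly exponential in $G$, and that no controller does better. We know of no earlier bounds of these types.

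Vectors are set in boldface and $\|\cdot\|$ is the Euclidean norm. The next section defines the model and the controller class. The main results are then motivated and stated. The lower bounds are proved first and the matching controllers afterwards, followed by a numerical illustration.

\section{Kinematics and Dynamics}

The length of a burn is the unit of time. Burn $k$ occupies $[t_k,t_k+1]$, where $t_0=0$ and $t_{k+1}=t_k+1+L_k$ with coast lengths $L_k\in[0,L]$. The unit quaternion $\bm\beta=(\beta_0,\bv)$ and the body rate $\w$ obey
\begin{gather}
\dot\beta_0=-\tfrac12\bv^T\w,\qquad \dot{\bm\beta}_v=\tfrac12(\beta_0\w+\bv\times\w),\label{kin}\\
J\dot{\w}=-\w\times J\w+(1+d(t))\,g(t)\bm u .\label{dyn}
\end{gather}
Here $J$ is the inertia matrix, $g$ vanishes during coasts, and $d$ is the unknown relative thrust error. The model of \cite{SA11,RA} is the case $d=0$. The shape of $g$ within a burn is a design choice, so we work with the commanded acceleration $\ac=J^{-1}g\bm u$. Then
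\[
\dot{\w}=\bm f(\w)+(1+d)\ac,\qquad \bm f(\w)=-J^{-1}(\w\times J\w).
\]
Throughout, $0<\delta\le 1/10$. Three classes of errors are considered:
\begin{itemize}
\item $\mathcal D_{\rm c}$, the constants with $|d|\le\delta$;
\item $\mathcal D_r$, for an integer $r\ge1$, the $C^r$ functions with $|d^{(i)}|\le\delta$ for $0\le i\le r$;
\item $\mathcal D_0$, the measurable functions with $|d|\le\delta$.
\end{itemize}
Near $\beta_0=1$ we use the state $\x=(\tht,\w)$ with $\tht=2\bv$, and the norms
\[
|\x|_\nu=\max\{\nu\|\tht\|,\|\w\|\}\quad(\nu\ge1),\qquad |\x|=|\x|_1 .
\]
By Eq.~\eqref{kin}, $\|\dot{\tht}\|\le\|\w\|$ and $\dot{\tht}=\w+O(\|\tht\|\|\w\|)$.

\begin{definition}[Gain and peak factor]
A controller sets $\ac(t)=\bm A_k(t,\x|_{[t_k,t]})$ during burn $k$. The functional $\bm A_k$ is measurable in $t$ and may depend in any way on the states and the schedule up to and including time $t_k$. The controller has \emph{gain} $G\ge1$ and \emph{peak factor} $P\ge1$ if
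\begin{align}
\|\bm A_k(t,\x)-\bm A_k(t,\x')\|&\le G\max_{[t_k,t]}|\x-\x'|_G,\label{gain}\\
\|\bm A_k(t,\x)\|&\le PG\max_{[t_k,t]}|\x|_G\label{peak}
\end{align}
for all continuous histories $\x,\x'$ that start at $\x(t_k)$ and lie in a fixed neighborhood of the origin.
\end{definition}

Thus $G$ is a bandwidth: it permits a rate gain $G$ and an attitude gain $G^2$. A factor $P>1$ permits larger pulses, for example pulses planned at the start of the burn. Eqs.~\eqref{gain} and \eqref{peak} give existence and uniqueness of solutions by Picard iteration. In particular, two errors that agree up to some time produce the same motion up to that time.

\begin{definition}[Objectives]
A controller meets an objective below for a class $\mathcal D$ if there are a constant $C$ and a neighborhood of the origin such that its estimate holds for all $d\in\mathcal D$ and all $\x(0)$ in that neighborhood.
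\begin{itemize}
\item[(U)] \emph{Unannounced coasts.} For all sequences $L_k\in[0,L]$, $|\x(t)|\le C2^{-k}|\x(0)|$ on $[t_k,t_{k+1}]$.
\item[(K)] \emph{Known coasts.} For $L_k\equiv L$ and a given $\lambda>0$, $|\x(t)|\le Ce^{-\lambda t}|\x(0)|$.
\end{itemize}
The controller, $C$ and the neighborhood may depend on $J$, $\mathcal D$, $L$ and $\lambda$.
\end{definition}

Objective (K) asks for an exponential rate on a predesigned schedule. Objective (U) is natural for laws, such as those of \cite{SA11,RA}, that use only the past and present of $g$.

\section{Motivation and Main Results}

Consider the law of \cite{RA} with $\hat k>0$ held constant and a $C^1$ profile $g$, and put $\xi=\hat kg^2$. Its linearization is $\ac=-(\dot\xi+\xi^2)\tht-2\xi\w$. On each axis, the substitution $\theta=y\exp(-(1+d)\int_0^t\xi)$ turns the closed loop with constant $d$ into
\[
\ddot y=d(1+d)\xi^2y .
\]
For $d=0$, a burn that starts at rest ends at rest, and the next coast does no harm. For $d>0$, the transition matrix of this equation over a burn has positive diagonal entries and a lower left entry of at least $d\int_0^1\xi^2$. The transition matrix of $(\theta,\omega)$ over a burn and a coast therefore has trace greater than $2$, and the loop is unstable, once
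\begin{equation}
L\,d\,\exp\Bigl(-(1+d)\int_0^1\xi\Bigr)\int_0^1\xi^2\ \ge\ 2 .\label{unstable}
\end{equation}
The quantity to be controlled is thus the rate left at the end of a burn. The following theorems say how well this can be done.

\begin{theorem}\label{T1}
Fix $J$, $\delta$, $P$, $\lambda$ and $r\ge1$. As $L\to\infty$, the infimum of the gains with which each objective can be met is given by Table~\ref{tab}. In the last row the implied constants are absolute, and the lower bounds hold even if $P$ grows with $L$.
\end{theorem}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lcc}
\hline
Thrust error & Objective (U) & Objective (K)\\
\hline
constant, $\mathcal D_{\rm c}$ & $O(1)$ & $O(1)$\\
smooth, $\mathcal D_r$ & $\Theta(\log\log L)$ & $\Theta(\log L)$\\
bounded, $\mathcal D_0$ & $\Theta\bigl(\log L/\log(1/\delta)\bigr)$ & $\Theta\bigl(\lambda L/\log(1/\delta)\bigr)$\\
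\hline
\end{tabular}
\caption{Smallest feedback gain as a function of the coast length}
\label{tab}
\end{table}

Let $L^*$ be the supremum of the $L$ for which (U) can be met with gain $G$ and peak factor $P$. For bounded errors its exponent in $\delta$ can be found exactly.

\begin{theorem}\label{T2}
Let $G>1$ be a non-integer, $N=\lceil G\rceil$ and $h_0=1-(N-1)/G$. For the class $\mathcal D_0$, if $P\ge7/(Gh_0)^2$ and $\delta\le h_0/50$, then
\[
\frac{h_0}{25}\,\delta^{-N}\ \le\ L^*\ \le\ 8\Bigl(\frac{60}{(1-G/N)^2}\Bigr)^{N}\delta^{-N}.
\]
\end{theorem}

For smooth errors, gain can be exchanged for torque spikes.

\begin{theorem}\label{T3}
There are absolute constants $c_1,G_0>0$ and a constant $c_2=c_2(r,\delta)$ such that, for the class $\mathcal D_r$ with $r\ge1$, all $P\ge1$ and all $G\ge G_0$,
\[
(2P)^{\exp(c_1G)}\ \le\ L^*\ \le\ (2P)^{\exp(c_2G)} .
\]
The right inequality holds for all $G\ge1$.
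\end{theorem}

At a fixed gain, then, the peak factor must grow at least as a power of $L$. For $G\ge G_0$ a power of $L$ suffices.

\section{Lower Bounds on Gain and Peak Torque}

Fix a controller with gain $G$ and peak factor $P$ that meets (U) or (K). We construct an error against it, one short block of time after another. Every motion considered is the beginning of an admissible one, obtained by continuing with $d=0$, so it stays in the ball $|\x|\le C|\x(0)|$. Let $\ell$ be the Lipschitz constant of $\bm f$ on this ball. Since $\bm f$ is quadratic, a small $\x(0)\ne\bm0$ makes $\ell$ as small as we please. In particular we take $\ell\le1/6$.

\subsection{Comparison of two motions}

Let $B=[t_-,t_+]$ be a block of length $h$ in burn $k$, with
\[
\sigma=1-(G+\ell)h>0,
\]
and let everything before $t_-$ be fixed. Denote by $\x,\ac$ the motion and command for $d=0$ on $B$. Denote by $\x',\ac'$ those for $d=-\alpha\chi$, where $0<\alpha\le\delta$ and $0\le\chi(t)\le1$. Put
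\[
\bm z=\w-\w',\quad M=\max_B\|\bm z\|,\quad m=\max_B\|\w\|,\quad
\bm F(t)=\int_{t_-}^t\ac,\quad \bm w(t)=\alpha\int_{t_-}^t\chi\ac .
\]
Eq.~\eqref{kin} has the form $\dot{\bm\beta}=\frac12\Xi(\w)\bm\beta$, where $\Xi(\w)$ is skew-symmetric, linear in $\w$ and of norm $\|\w\|$. Hence $\|\bm\beta-\bm\beta'\|$ grows at a rate of at most $\|\bm z\|/2$. This gives $\|\tht-\tht'\|\le hM$, and so $|\x-\x'|_G\le M$ on $B$. Since
\[
\dot{\bm z}-\dot{\bm w}=\bm f(\w)-\bm f(\w')+(1-\alpha\chi)(\ac-\ac'),
\]
Eq.~\eqref{gain} yields
\begin{equation}
\|\dot{\bm z}-\dot{\bm w}\|\le(1-\sigma)M/h,\qquad\text{and hence}\qquad M\le\sigma^{-1}\max_B\|\bm w\| .\label{comp}
\end{equation}

If $\|\w(t_+)\|\ge m/2$, the choice $d=0$ satisfies both lemmas below. In their proofs we therefore assume the opposite. Then, at a time $t^*$ with $\|\w(t^*)\|=m$,
\begin{equation}
\|\bm F(t_+)-\bm F(t^*)\|\ge m/2-\ell hm\ge m/3>0 .\label{imp}
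\end{equation}

\begin{lemma}\label{L1}
Let $Gh<1$ and let $\ell$ be small enough in terms of $G$ and $h$. There is an error on $B$ with values in $\{-\delta,0\}$ along whose motion
\[
\|\w(t_+)\|\ge\frac{(1-Gh)^2\delta}{60}\max_B\|\w\| .
\]
\end{lemma}

\begin{proof}
Let $n=\lceil2/\sigma\rceil\le3/\sigma$ and divide $[t^*,t_+]$ into $n$ equal pieces. By Eq.~\eqref{imp}, $\bm F$ changes by at least $m/(3n)$ over one of them. Let $s$ be its left end, and let $s'$ be the first later time with $\|\bm F(s')-\bm F(s)\|=m/(3n)$. Take $\alpha=\delta$ and let $\chi$ be the indicator of $[s,s']$. Then $\bm w$ is constant after $s'$, and
\[
W:=\max_B\|\bm w\|=\|\bm w(s')\|=\frac{\delta m}{3n}\ge\frac{\sigma\delta m}{9}.
\]
We have $\bm z=\bm0$ up to time $s$. Since $s'-s\le h/n$, Eq.~\eqref{comp} gives $\|\bm z-\bm w\|\le\sigma M/2$ on $[s,s']$. In particular $W\le3M/2$.

If $M$ is attained in $[s',t_+]$, where $\dot{\bm w}=\bm0$, Eq.~\eqref{comp} gives $\|\bm z(t_+)\|\ge\sigma M$. If it is attained in $[s,s']$, then $W\ge(1-\sigma/2)M$, and so $\|\bm z(t_+)\|\ge W-(1-\sigma)M\ge\sigma M/2$. In both cases
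\[
\|\bm z(t_+)\|\ge\sigma W/3\ge\sigma^2\delta m/27 .
\]
One of the two motions therefore ends with a rate of at least $\sigma^2\delta m/54$. Also $M\le W/\sigma\le m/60$, so both rates are at most $61m/60$ on $B$. The required ratio is thus at least $\sigma^2\delta/55$, which suffices for small $\ell$.
\end{proof}

A smooth error cannot switch abruptly, and a rapidly oscillating command can average it out. The peak bound limits how fine such oscillations can be.

\begin{lemma}\label{L2}
Let $r\ge1$, $p=2r+2$, $(G+\ell)h\le1/5$ and $\x(t_k)\ne\bm0$. There is a $C^\infty$ error, supported in the interior of $B$ and obeying the bounds of $\mathcal D_r$, along whose motion
\begin{equation}
\frac{\|\w(t_+)\|}{Z}\ge\kappa\Bigl(\frac{\max_B\|\w\|}{Z}\Bigr)^{p},\qquad \kappa=\frac{b_r\delta}{(PG^2)^{p-1}},\label{smooth}
\end{equation}
for every $Z\ge\max\{\|\tht(t_k)\|,\max_{[t_k,t_+]}\|\w\|\}$. Here $b_r\in(0,1]$ depends only on $r$.
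\end{lemma}

\begin{proof}
Let $Z_0$ be the smallest allowed $Z$ for the motion with $d=0$. Along that motion $\|\tht\|\le2Z_0$ on $[t_k,t_+]$. By Eq.~\eqref{peak}, $\bm F$ is therefore Lipschitz with constant $\Lambda=2PG^2Z_0$. It follows that
\[
Q=\max_{t_-\le s<s'\le t_+}\frac{\|\bm F(s')-\bm F(s)\|}{\sqrt{s'-s}}
\]
is attained. Fix a maximizing pair $s,s'$ and put $\Delta=s'-s\le1$. Eq.~\eqref{imp} gives $Q\ge m/3$, and the Lipschitz bound gives $\sqrt\Delta\ge Q/\Lambda$.

Fix a $C^\infty$ function $\chi_0$ supported in $(0,1)$ that is nondecreasing on $[0,\frac1{16}]$, equal to $1$ on $[\frac1{16},\frac{15}{16}]$ and nonincreasing on $[\frac{15}{16},1]$. Take
\[
\chi(t)=\chi_0\Bigl(\frac{t-s}{\Delta}\Bigr),\qquad \alpha=\frac{\delta\Delta^r}{C_r},\qquad C_r=\max_{0\le i\le r}\|\chi_0^{(i)}\|_\infty .
\]
Then $-\alpha\chi$ obeys the bounds of $\mathcal D_r$. The function $\chi$ is the average over $y\in(0,1)$ of the indicators of the intervals $\{\chi\ge y\}$. These lie in $[s,s']$, and their ends are within $\Delta/16$ of $s$ and $s'$. The definition of $Q$ therefore gives
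\[
\max_B\|\bm w\|\le\alpha Q\sqrt\Delta,\qquad
\|\bm w(t_+)\|\ge\alpha\bigl(Q\sqrt\Delta-2Q\sqrt{\Delta/16}\bigr)=\tfrac12\alpha Q\sqrt\Delta .
\]
Since $\sigma\ge4/5$, Eq.~\eqref{comp} yields $M\le\frac54\alpha Q\sqrt\Delta$ and
\[
\|\bm z(t_+)\|\ge\|\bm w(t_+)\|-\frac M5\ge\frac{\alpha Q\sqrt\Delta}{4}\ge\frac{\delta}{4C_r}\,\frac{(m/3)^p}{\Lambda^{p-1}} .
\]
Select a motion whose final rate is at least half of this.

It remains to express the bound in terms of the selected motion. We have $Q\sqrt\Delta=\|\bm F(s')-\bm F(s)\|\le2m+\ell hm\le3m$ and $\alpha\le1/10$, so $M\le m/2$. Along either motion, therefore, the largest rate on $B$ is at most $3m/2$ and every allowed $Z$ is at least $Z_0/2$. Eq.~\eqref{smooth} follows.
\end{proof}

\subsection{From blocks to schedules}

\begin{proposition}\label{P1}
Define
\begin{align}
\eta&=\tfrac14\bigl[(1-G/N)^2\delta/60\bigr]^N&&\text{for $\mathcal D_0$, with any integer $N>G$,}\label{eta0}\\
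\eta&=(\kappa/4)^{p^N}&&\text{for $\mathcal D_r$, $r\ge1$, with $N=\lceil6G\rceil$.}\label{etar}
\end{align}
If the controller meets (U), then $L\le2/\eta$. If it meets (K), then $e^{\lambda(1+L)}\le2(1+L)/\eta$.
\end{proposition}

\begin{proof}
Divide each burn into $N$ equal blocks and choose the error on them in turn by Lemma~\ref{L1} or Lemma~\ref{L2}. Set $d=0$ during coasts. The resulting error belongs to the required class.

Suppose $\x(t_k)\ne\bm0$. Let $V$ be the largest rate during burn $k$, and let $Z=\max\{\|\tht(t_k)\|,V\}$, so that $Z\ge|\x(t_k)|$. We claim that
\begin{equation}
\|\tht(t_k+1)\|\ge\tfrac34Z\qquad\text{or}\qquad\|\w(t_k+1)\|\ge\eta Z .\label{alt}
\end{equation}
If $V\le Z/4$, then $Z=\|\tht(t_k)\|$, and the first alternative follows from $\|\dot{\tht}\|\le V$. Otherwise, apply the block estimate to the block where $V$ is attained and then to each later block. For $\mathcal D_0$ this gives the second alternative directly. For $\mathcal D_r$, a block in which the rate reaches $yZ$ ends with a rate $y'Z$ satisfying $\kappa y'\ge\kappa^2y^p\ge(\kappa y)^p$. Starting from $y=1/4$ and iterating at most $N$ times proves the claim.

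A coast of length $L$ takes $(\tht,\w)$ to $(\tht+L\w,\w)+O(|\x|\|\w\|)$. For small states it therefore moves $\tht$ by at least $\frac34L\|\w\|$, and it divides $|\x|$ by at most $2(1+L)$.

Under (K), Eq.~\eqref{alt} now gives $|\x(t_{k+1})|\ge\eta|\x(t_k)|/(2+2L)$ for every $k$, which implies the stated inequality.

Under (U), suppose $L>2/\eta$. If the first alternative holds, choose $L_k=0$. If the second holds, the values of $\tht$ after coasts of lengths $0$ and $L$ differ by at least $3Z/2$. One of them has norm at least $3Z/4$, and we choose that coast. Then $|\x(t_k)|\ge(3/4)^k|\x(0)|$ for every $k$, which contradicts (U).
\end{proof}

Taking $N=\lceil G\rceil$ in Eq.~\eqref{eta0} proves the right inequality of Theorem~\ref{T2}. Taking $N=\lceil2G\rceil\le3G$ gives
\[
\log(1/\eta)\le\log4+3G\log(240/\delta)\le11\,G\log(1/\delta),
\]
whatever the value of $P$. In Eq.~\eqref{etar} we have $N\le7G$, so for a suitable $c_2(r,\delta)$,
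\[
\log(2/\eta)\le\log 2+p^{7G}\Bigl[\log\frac{4}{b_r\delta}+(p-1)\log(PG^2)\Bigr]\le e^{c_2G}\log(2P).
\]
These estimates prove the right inequality of Theorem~\ref{T3} and the lower bounds in Table~\ref{tab}. Lemma~\ref{L2} used the value of $P$ only along closed-loop motions, so the spikes it forces are torques that the controller actually commands.

\section{Controller Design}

The first three designs repeat one rule at every burn, written on $[0,1]$, and use no information from earlier burns. They are analyzed on the double integrator
\begin{equation}
\dot{\tht}=\w,\qquad\dot{\w}=(1+d)\ac .\label{lin}
\end{equation}

\begin{lemma}\label{L3}
Suppose such a rule satisfies Eqs.~\eqref{gain} and \eqref{peak}, and that for Eq.~\eqref{lin} it gives $|\x(1+L_0)|\le\zeta|\x(0)|$ for all $d\in\mathcal D$ and $L_0\in[0,L]$. Then for the spacecraft it meets (U) if $\zeta<1/2$, and (K) if $\zeta<e^{-\lambda(1+L)}$.
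\end{lemma}

\begin{proof}
Start both systems at the same small state. By Eq.~\eqref{peak} and Gronwall's inequality, both motions are $O(|\x(0)|)$ over a burn and a coast. The two vector fields differ by $O(|\x|^2)$. By Eq.~\eqref{gain} and Gronwall's inequality, the motions differ by $O(|\x(0)|^2)$, uniformly in $d$ and $L_0$. The strict inequality on $\zeta$ absorbs this term near the origin, and the estimate can be iterated.
\end{proof}

The basic maneuver is the two-pulse deadbeat command. On a stage of length $1/n$, $n\ge1$, that starts from $\x_s=(\tht_s,\w_s)$, it is
\begin{equation}
\ac^\circ=\begin{cases}-4n^2\tht_s-3n\w_s&\text{on the first half,}\\ \phantom{-}4n^2\tht_s+n\w_s&\text{on the second half.}\end{cases}\label{dead}
\end{equation}
Direct integration shows that it steers Eq.~\eqref{lin} to the origin when $d=0$. It is linear in $\x_s$, with
\begin{equation}
\|\ac^\circ\|\le7n|\x_s|_n,\qquad\int\|\ac^\circ\|\le6|\x_s|_n .\label{deadb}
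\end{equation}
Any additional acceleration changes the final state, in the norm $|\cdot|_n$, by at most the integral of its norm.

\subsection{Bounded thrust error}

For $G\ge7$, let $n=\lfloor G/7\rfloor$ and apply Eq.~\eqref{dead} on $n$ successive stages. By Eq.~\eqref{deadb}, this rule has gain $G$ and peak factor $1$, and each stage multiplies $|\x|_n$ by at most $6\delta\le\delta^{1/5}$. Lemma~\ref{L3} applies with $\zeta=(1+L)n\delta^{n/5}$. For large $L$ it suffices to take $n=\lceil10\log L/\log(1/\delta)\rceil$ for (U), and $n=\lceil10\lambda L/\log(1/\delta)\rceil$ for (K). This completes the last row of Table~\ref{tab}.

For Theorem~\ref{T2}, apply Eq.~\eqref{dead} once on $[0,h_0]$, with $n=1/h_0>G$. This command depends only on $\x(0)$, and its norm is at most $(7n^2/G)|\x(0)|_G\le PG|\x(0)|_G$. Fill the rest of the burn with $N-1$ stages of length $1/G$, and on each command $\ac=-G\w_s$. The rule has gain $G$ and peak factor $P$.

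After the first stage $|\x|\le6\delta|\x(0)|/h_0$. During each later stage $\|\w\|\le\|\w_s\|$, and at its end $\|\w\|\le\delta\|\w_s\|$. Hence Lemma~\ref{L3} applies with
\[
\zeta=(12\delta+6L\delta^N)/h_0 .
\]
This is at most $0.48$ when $\delta\le h_0/50$ and $L\le h_0\delta^{-N}/25$, which completes the proof of Theorem~\ref{T2}.

\subsection{Smooth thrust error}

This design measures the thrust with short doublets. As the state shrinks during the burn, the same peak torque allows shorter and more frequent doublets, so each stage is more accurate than the last. Only the bounds $|d|,|\dot d|\le1/10$ are used.

Let $G\ge900$ and $n=\lfloor G/900\rfloor$, and fix a unit vector $\bm e$. If $\x(0)=\bm0$, command zero. Otherwise use stages $j=0,\dots,n-1$ of length $1/n$, with
\[
y_j=(4P)^{1-(3/2)^j},\qquad\rho=y_j|\x(0)|_n,\qquad q=\bigl\lceil20\sqrt{P/y_j}\,\bigr\rceil,\qquad\epsilon=\frac1{2nq^2}.
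\]
Divide stage $j$ into $q$ equal cells. Each cell begins with the command $(\rho/\epsilon)\bm e$ for a time $\epsilon$, followed by $-(\rho/\epsilon)\bm e$ for a time $\epsilon$. Let $\hat b$ be the increase of $\bm e^T\w/\rho$ over the first pulse, clipped to $[0.9,1.1]$. For the rest of the cell command
\begin{equation}
\ac=\operatorname{sat}_{7n\rho}(\ac^\circ)/\hat b .\label{probe}
\end{equation}
Here $\ac^\circ$ is computed from the state at the start of the stage, and $\operatorname{sat}_R$ is the projection onto the ball of radius $R$.

We first check the gain and the peak factor. Since $q\le21\sqrt{P/y_j}$, the doublets have size $2nq^2\rho\le882nP|\x(0)|_n$. The command in Eq.~\eqref{probe} has size at most $8n|\x(0)|_n$. Thus Eq.~\eqref{peak} holds. Two histories with the same initial state share $\rho$ and the doublets, and their commands differ by at most
\[
\Bigl(\frac{7n}{0.9}+\frac{7n\rho}{0.81}\cdot\frac2\rho\Bigr)\max|\x-\x'|_n\le26n\max|\x-\x'|_n .
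\]
Thus Eq.~\eqref{gain} holds as well.

We now show by induction that, for Eq.~\eqref{lin}, stage $j$ starts with $|\x_s|_n\le\rho$. This is true for $j=0$. If it is true for $j$, the saturation is inactive, and $\hat b$ is the mean of $1+d$ over the first pulse of the cell. The state at the end of the stage is the sum of three contributions, measured in $|\cdot|_n$.
\begin{enumerate}
\item \emph{Estimation error.} Within a cell $|(1+d)/\hat b-1|\le1/(9q)$. By Eq.~\eqref{deadb} this contributes at most $\rho/q$.
\item \emph{Omission of $\ac^\circ$ during the doublets.} Their total duration is $1/(nq)$, so this contributes at most $7\rho/q$.
\item \emph{The doublets themselves.} A completed doublet leaves a rate of at most $\rho\epsilon/10$, so together they leave at most $\rho/(20q)$. A doublet in progress adds a rate of at most $1.1\rho$, for a total time $1/(nq)$. The contribution is at most $2\rho/q$.
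\end{enumerate}
The sum is at most $10\rho/q$. Since $10y_j/q\le y_j^{3/2}/(2\sqrt P)=y_{j+1}$, the induction is complete. Lemma~\ref{L3} applies with
\[
\zeta=(1+L)\,n\,(4P)^{1-(3/2)^n}.
\]
For $n$ above an absolute constant this gives $L^*\ge(2P)^{(3/2)^n-1}$, which completes the proof of Theorem~\ref{T3}. It also shows that $n=O(\log\log L)$ suffices for (U) and $n=O(\log L)$ for (K), which completes the middle row of Table~\ref{tab}.

\subsection{Constant thrust error}

A single measurement now suffices. Put $\rho=|\x(0)|$, and command zero if $\rho=0$. Otherwise command $2\rho\bm e$ on $[0,\frac12]$ and form $\hat b$ from this pulse as above. On $[\frac12,1]$ command $\operatorname{sat}_{70\rho}(\ac^\circ)/\hat b$ with $n=2$. Since $14/0.9+140/0.81<200$, the rule has gain $200$ and peak factor $1$. For Eq.~\eqref{lin} we have $\hat b=1+d$ and $|\x(\frac12)|_2\le5\rho$, so the saturation is inactive and $\zeta=0$. This completes the proof of Theorem~\ref{T1}.

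Constant errors can also be handled by a smooth law that needs no estimation and is not restricted to small states. Let $\phi,\psi\ge0$ be nonzero $C^\infty$ functions with disjoint supports in $(0,1)$. Repeat them on every burn and set them to zero during coasts. The commanded torque is
\begin{equation}
g\bm u=-\phi\,\w-\dot\psi\,\bv-\tfrac12\psi\,(\beta_0\w-\bv\times\w).\label{free}
\end{equation}
If the supports lie where $g=1$, this is compatible with the $C^1$ profile of \cite{RA}. Like proportional-derivative control with continuous torque \cite{WK}, the law does not use $J$. Its analysis rests on the augmented state of \cite{SA11,RA}, with angular momentum in place of angular velocity.

\begin{theorem}\label{T4}
Let $J$ be any inertia matrix, let $d>-1$ be constant, and let the coasts be bounded. Under Eq.~\eqref{free}, every solution satisfies $\|\bv\|+\|\w\|=O(e^{-\mu k})$ on $[t_k,t_{k+1}]$ for every
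\[
0<\mu<\frac{1+d}{J_{\max}}\min\Bigl\{\int_0^1\phi,\ \frac12\int_0^1\psi\Bigr\},
\]
where $J_{\min},J_{\max}$ are the extreme eigenvalues of $J$. Independently of the coasts,
\[
\|g\bm u\|\le\|\dot\psi\|_\infty+\bigl(\|\phi\|_\infty+\tfrac12\|\psi\|_\infty\bigr)\frac{\|J\w(0)\|+(1+d)\|\psi\|_\infty}{J_{\min}} .
\]
\end{theorem}

\begin{proof}
Replacing $J$ by $J/(1+d)$ reduces Eq.~\eqref{dyn} to the case $d=0$. The augmented state $\bm H=J\w+\psi\bv$ then has the dynamics
\[
\dot{\bm H}=-\w\times\bm H-\phi\,\w .
\]
Where $\phi>0$ we have $\psi=0$ and $\w=J^{-1}\bm H$. Hence
\[
\|\bm H(t)\|\le\|J\w(0)\|\exp\Bigl(-J_{\max}^{-1}\int_0^t\phi\Bigr).
\]
Together with $\w=J^{-1}(\bm H-\psi\bv)$, this gives the torque bound. Because the coasts are bounded, it also shows that $\|\bm H\|$ is integrable. Next,
\[
\dot\beta_0=\tfrac12\psi\,\bv^TJ^{-1}\bv-\tfrac12\bv^TJ^{-1}\bm H
\]
is the sum of a nonnegative term and an integrable term. So $\beta_0$ converges and $\int_0^\infty\psi\|\bv\|^2<\infty$. As $\int_0^\infty\psi=\infty$, the limit of $\beta_0$ is $\pm1$.

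Put $v=\|\bv\|$, so that $v\dot v=-\beta_0\dot\beta_0$. If $\beta_0\to1$, then for almost all large $t$,
\[
\dot v\le-\frac{\beta_0\psi}{2J_{\max}}\,v+\frac{\|\bm H\|}{2J_{\min}},
\]
which gives $v=O(e^{-\mu k})$. If $\beta_0\to-1$, then eventually $\dot v\ge-\|\bm H\|/(2J_{\min})$. Since $v\to0$, we get $v(t)\le\int_t^\infty\|\bm H\|/(2J_{\min})=O(e^{-\mu k})$. In both cases the estimate for $\w$ follows from those for $\bm H$ and $v$.
\end{proof}

Both limits $\beta_0=\pm1$ represent the target attitude. The implied constant depends on the solution, so Theorem~\ref{T4} does not assert global asymptotic stability and does not conflict with the topological obstruction \cite{BB}.

\section{Numerical Illustration}

The following figures are evaluations of the formulas above, not simulations. Take the $3.2$~s burns and the Hermite profile of \cite{RA}. Neglecting the $10$~ms rise time, $\int_0^1g^2=24/35$ and $\int_0^1g^4\ge1/2$. Let $\delta=0.005$.

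With $\hat k$ frozen at $1.45$, the law of \cite{RA} has a largest rate gain of $2.9$. By Eq.~\eqref{unstable}, the constant error $d=\delta$ destabilizes it for $L\ge1040$, a coast of less than an hour. The rule of Theorem~\ref{T2} with $G=2.9$ has $N=3$ and $h_0=9/29$, and it needs the larger pulses allowed by $P=9$. It meets (U) for every error in $\mathcal D_0$ up to $L=99{,}000$, a coast of more than three days. Both figures concern local stability without noise or disturbances. For the $4.8$~s coasts simulated in \cite{RA}, the lower bounds impose no restriction.

\section{Conclusions}

With an exact thruster, or one with a constant calibration error, exponential convergence requires no growth of the gain with the coast length. Once the thrust error varies within a burn, no controller of the class studied can keep both its gain and its peak factor bounded while meeting either objective for arbitrarily long coasts. Table~\ref{tab} gives the necessary and sufficient growth of the gain, and Theorem~\ref{T3} gives the exchange between gain and torque spikes. These matching bounds are local, assume exact state measurements, and have constants that were not optimized. Sensor noise would limit the probing design in particular, and the corresponding bounds with noise remain open.

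\end{document}
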